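# A Short Proof of the Post-Estimation Adjustment Theorem for Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict-then-optimize (PTO) treats an estimated parameter as if it were exact. Albert, Biggs, Chen and Wang showed that, under a curvature condition, a data-driven rescaling of the estimate raises the expected reward by an explicit amount of order $n^{-2}$, which can exceed the gain of an oracle. We prove their plug-in and oracle results together, including optimality of both coefficients, by one short argument. We expand the change in reward around the estimate itself, on an event where all error terms are uniformly small. Only one cross term remains, and one line of algebra evaluates it for each rule. The proof uses three derivatives of the reward instead of five and asks less of the variance estimator. We also make explicit a tail condition that the original statements need.

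## 1 Introduction

A decision-maker who does not know a parameter $\theta$ often estimates it and then takes the action that is optimal for the estimate. Write $R_\theta(x)$ for the *surrogate reward* earned by acting on the value $x$. For example, a firm with demand $a-\theta p$ that believes its price sensitivity is $x$ charges $a/(2x)$ and earns

$$R_\theta(x)=\frac{a^2}{2x}-\frac{a^2\theta}{4x^2}. \tag{1}$$

Errors in the two directions have different costs, so it can pay to move an unbiased estimate. Albert, Biggs, Chen and Wang [1, 2] determine the best move, and its gain, within two families of multiplicative adjustments.

The gain has order $n^{-2}$. To compute an expected reward to that accuracy by expanding around $\theta$, one keeps terms through degree four and bounds a fifth-order remainder. Most of these terms cancel when the PTO reward is subtracted. We subtract first, so they never appear.

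This note offers three things. 1) It gives a single proof of the oracle and plug-in results, using only Taylor's theorem and the Markov and Cauchy–Schwarz inequalities. No moment of the adjusted estimator is computed. 2) It weakens the assumptions on smoothness and on the variance estimator. 3) It traces the difference between the two results to one sign. We do not treat the bootstrap procedure, for which [1] states no theorem.

### 1.1 Related Work

The results belong to decision-focused learning [4]. They are Propositions 1 and 2 of [1], and Propositions 2 and 3 of the long version [2]. The only earlier proof we know of is in Appendix A of [2]. Our comparison rests on the account of that proof in Section 3 of [2], not on the appendix itself. By that account, it expands the expected reward, controls the error through a fifth derivative, and must also expand the random coefficient in the plug-in case.

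Adjustments of order $1/n$ are classical in statistics. Ghosh and Sinha [5] characterize when they improve the mean squared error of a maximum likelihood estimate at order $n^{-2}$, and Ghosh, Sinha and Wieand [6] consider bounded bowl-shaped losses. In data-driven optimization, second-order gains are studied by Gotoh, Kim and Lim [7], He, Yang and Zhang [8], and Lam and Wang [9], in settings different from this one.

Our tools are also classical. Discarding a rare event before a Taylor expansion is the delta method for moments [3]. Reducing a risk difference to a cross term between the error and the adjustment is familiar from Stein [10], and a similar term appears in [9]. Our contribution is to combine these devices into a short proof. No result from these papers is used in it.

## 2 Post-Estimation Adjustment by a Single Expansion

Fix the true value $\theta\neq0$ and write $R=R_\theta$. Let $\hat\theta_n$ be the estimate from $n$ observations and let $\Delta=\hat\theta_n-\theta$ be its error. The adjusted estimate and its scaled gain over PTO are

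$$\tilde\theta_n=\hat\theta_n\Big(1+\frac{\lambda_n}{n}\Big),\qquad D_n=n^2\big(R(\tilde\theta_n)-R(\hat\theta_n)\big).$$

### 2.1 Setup and Assumptions

**Assumption 1 (Estimator).** *We have $n\mathbb E[\Delta]\to0$, $n\mathbb E[\Delta^2]\to\sigma^2>0$, and $\mathbb E[\Delta^j]=O(n^{-j/2})$ for every even $j$.*

**Assumption 2 (Reward).** *$R$ is three times differentiable at $\theta$, with $R'(\theta)=0$, $R''(\theta)<0$ and $R'''(\theta)=CR''(\theta)/\theta$. The constant $C$ does not depend on $\theta$.*

**Assumption 3 (Tails).** *For each adjustment considered, $\mathbb E[R(\hat\theta_n)^2]$ and $\mathbb E[R(\tilde\theta_n)^2]$ grow at most polynomially in $n$.*

The plug-in rule also uses an estimate $\hat\sigma_n^2$ of $\sigma^2$.

**Assumption 4 (Variance estimator).** *We have $n\mathbb E[(\hat\sigma_n^2-\sigma^2)\Delta]\to0$, and $\mathbb E[(\hat\sigma_n^2-\sigma^2)^j]=O(n^{-j/2})$ for every even $j$.*

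Assumptions 1, 2 and 4 follow from the conditions of [1], as spelled out in [2]. Assumption 3 replaces their bound on $R^{(5)}$. It follows from their conditions when that bound covers both points at which $R$ is evaluated. Some such reading is necessary: with no control of $R$ at the adjusted estimate, the plug-in result is false. Appendix A verifies these claims.

### 2.2 The Oracle Adjustment

The oracle uses a constant coefficient, which may depend on $\theta$ and $\sigma^2$.

**Proposition 1 (Oracle adjustment [1]).** *Let $\lambda_n=\lambda$. Under Assumptions 1–3,*

$$\lim_{n\to\infty}\mathbb E[D_n]=\frac{R''(\theta)}2\Big(\theta^2\lambda^2+(C+2)\sigma^2\lambda\Big). \tag{2}$$

*The unique best coefficient and its gain are*

$$\lambda^*=-\frac{(C+2)\sigma^2}{2\theta^2},\qquad \lim_{n\to\infty}\mathbb E[D_n]=-\frac{R''(\theta)(C+2)^2\sigma^4}{8\theta^2}\ge0.$$

### 2.3 The Data-Driven Adjustment

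The main result concerns a rule that needs only the data and $C$.

**Proposition 2 (Plug-in adjustment [1]).** *Let $\lambda_n=k\hat\sigma_n^2/\hat\theta_n^2$ for a constant $k$, with $\lambda_n=0$ if $\hat\theta_n=0$. Under Assumptions 1–4,*

$$\lim_{n\to\infty}\mathbb E[D_n]=\frac{R''(\theta)\sigma^4}{2\theta^2}\Big(k^2+(C-2)k\Big). \tag{3}$$

*The unique best constant and its gain are*

$$k^*=\frac{2-C}{2},\qquad \lim_{n\to\infty}\mathbb E[D_n]=-\frac{R''(\theta)(2-C)^2\sigma^4}{8\theta^2}\ge0.$$

The same $k^*$ works for every $\theta$. Its gain is positive unless $C=2$, and exceeds the oracle's exactly when $C<0$.

### 2.4 Proof of Propositions 1 and 2

To treat both rules at once, set $\hat\sigma_n^2=\sigma^2$ for the oracle, and set $\lambda=k\sigma^2/\theta^2$ for the plug-in rule.

**Step 1: Discard a rare event.** Let

$$G_n=\big\{|\Delta|\le n^{-1/4},\ |\hat\sigma_n^2-\sigma^2|\le n^{-1/4}\big\},\qquad \mathbb E_G[W]=\mathbb E[W\mathbf 1_{G_n}].$$

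Markov's inequality gives $\mathbb P(G_n^c)=O(n^{-j/4})$ for every even $j$. By Cauchy–Schwarz, $\mathbb E[W_n]-\mathbb E_G[W_n]\to0$ whenever $\mathbb E[W_n^2]$ grows at most polynomially. Hence it suffices to find the limit of $\mathbb E_G[D_n]$, and Assumptions 1 and 4 give

$$n\mathbb E_G[\Delta]\to0,\qquad n\mathbb E_G[\hat\sigma_n^2\Delta]\to0,\qquad n\mathbb E_G[\Delta^2]\to\sigma^2. \tag{4}$$

**Step 2: Expand around the estimate.** Work on $G_n$ with $n$ large. Every $o(1)$ below is bounded in absolute value by a deterministic sequence tending to zero. In this sense $\hat\theta_n=\theta+o(1)$, $\lambda_n=\lambda+o(1)$ and $\tilde\theta_n=\theta+o(1)$.

Taylor's theorem, applied to $R$ at $\hat\theta_n$ and to $R'$ at $\theta$, gives

$$D_n=n\lambda_n\hat\theta_nR'(\hat\theta_n)+\tfrac12(\lambda_n\hat\theta_n)^2R''(\xi),\qquad R'(\hat\theta_n)=R''(\theta)\Big[\Delta+\Big(\frac{C}{2\theta}+o(1)\Big)\Delta^2\Big],$$

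with $\xi$ between $\hat\theta_n$ and $\tilde\theta_n$. Since $R''$ is continuous at $\theta$, we have $R''(\xi)=R''(\theta)+o(1)$. Substituting,

$$\frac{D_n}{R''(\theta)}=n\lambda_n\hat\theta_n\Delta+\Big(\frac{C\lambda}2+o(1)\Big)n\Delta^2+\frac{\theta^2\lambda^2}2+o(1).$$

Take expectations over $G_n$ and use (4):

$$\frac{\mathbb E_G[D_n]}{R''(\theta)}=n\mathbb E_G[\lambda_n\hat\theta_n\Delta]+\frac{C\sigma^2\lambda}2+\frac{\theta^2\lambda^2}2+o(1). \tag{5}$$

**Step 3: Evaluate the cross term.** The identities $\hat\theta_n=\theta+\Delta$ and $1/\hat\theta_n=1/\theta-\Delta/(\theta\hat\theta_n)$ give, on $G_n$,

$$\lambda_n\hat\theta_n\Delta=\begin{cases}\lambda\theta\,\Delta+\lambda\Delta^2&\text{(oracle)},\\[3pt] (k/\theta)\,\hat\sigma_n^2\Delta-(\lambda+o(1))\Delta^2&\text{(plug-in)}.\end{cases} \tag{6}$$

By (4), the cross term in (5) tends to $+\sigma^2\lambda$ for the oracle and to $-\sigma^2\lambda$ for the plug-in rule. This proves (2) and, since $\lambda=k\sigma^2/\theta^2$ in the second case, (3). Both limits are strictly concave quadratics, and their vertices give the stated coefficients and gains. ∎

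**Why the plug-in rule can beat the oracle.** The authors of [2] attribute the advantage to the random coefficient offsetting the estimation error. Equation (6) measures this effect. For $\lambda>0$, the oracle's step grows with $\hat\theta_n$ and amplifies the error, whereas the plug-in step falls with $\hat\theta_n$ and damps it. This sign is the only difference between the two calculations, and it turns $C+2$ into $C-2$.

## 3 Pricing Example

We illustrate the assumptions and conclusions with linear demand.

**Setup.** Observe $d_i=a-\theta p_i+\epsilon_i$, with $a$ known and independent $N(0,\sigma_\epsilon^2)$ errors. The prices are fixed and satisfy $m_n:=n^{-1}\sum_i p_i^2=m+O(n^{-1/2})$ for some $m>0$.

The least squares estimate is $N(\theta,\sigma_\epsilon^2/(nm_n))$. It is independent of the residual variance $s_n^2\sim\sigma_\epsilon^2\chi^2_{n-1}/(n-1)$. Thus Assumptions 1 and 4 hold with $\sigma^2=\sigma_\epsilon^2/m$ and $\hat\sigma_n^2=s_n^2/m_n$.

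Given an estimate $x$, let the firm charge $a/(2\max\{x,\varepsilon\})$, where $0<\varepsilon<\theta$. The reward is then bounded, so Assumption 3 holds for every adjustment. Near $\theta$ it equals (1), so Assumption 2 holds with $R''(\theta)=-a^2/(2\theta^3)$ and $C=-6$.

**Results.**

1. **Oracle.** The best coefficient is $\lambda^*=2\sigma^2/\theta^2$. Expected revenue rises by $a^2\sigma^4/(\theta^5n^2)+o(n^{-2})$.
2. **Plug-in.** The best constant is $k^*=4$. Expected revenue rises by $4a^2\sigma^4/(\theta^5n^2)+o(n^{-2})$, which recovers the factor of four found in [1, 2].

## Appendix A: Comparison with the Original Assumptions

The workshop paper [1] abbreviates its regularity conditions, so we compare with Assumptions 1–4 of [2]. The proof in Section 2.4 does not depend on this appendix.

**The estimator.** Our Assumption 1 is theirs, keeping only even higher moments. As in [1], the bias condition concerns $\mathbb E[\Delta]$. We take the condition $\mathbb E|\Delta|=o(n^{-1})$ printed in [2] to be a misprint. It would force $\mathbb E[\Delta^2]\le(\mathbb E|\Delta|\,\mathbb E|\Delta|^3)^{1/2}=o(n^{-5/4})$, contradicting $\sigma^2>0$.

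**The variance estimator.** The cross-moment condition in our Assumption 4 is theirs. They require the $j$-th moment of $\hat\sigma_n^2-\sigma^2$ to be $O(n^{-j})$, while we need only $O(n^{-j/2})$. The weaker rate admits the usual residual variance of Section 3, whose variance has exact order $1/n$. We do not use their condition on the bias of $\hat\sigma_n^2$. Their condition $|\hat\theta_n|\ge\varepsilon$ enters only in the next paragraph.

**The reward.** Our Assumption 2 consists of the first two parts of theirs. Their third part bounds $R^{(5)}$. Suppose $|R^{(5)}|\le M$ between $\theta$ and each of $\hat\theta_n$ and $\tilde\theta_n$. Taylor's theorem then gives $|R(x)|\le K(1+|x-\theta|^5)$ at both points, for a constant $K$. The step $|\tilde\theta_n-\hat\theta_n|$ equals $|\lambda\hat\theta_n|/n$ for the oracle and is at most $|k\hat\sigma_n^2|/(n\varepsilon)$ for the plug-in rule. Both estimates therefore have bounded tenth moments, and Assumption 3 follows.

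**A tail condition cannot be omitted.** Local boundedness of $R^{(5)}$ does not even make the expectations finite. For the uncapped reward (1) and a Gaussian estimate, $\mathbb E[R(\hat\theta_n)]=-\infty$.

A bound only between $\theta$ and $\hat\theta_n$, as printed in [2], is also insufficient. Let $\theta=1$, let $Z$ be a uniform random sign, and let $B_n$ be an independent Bernoulli variable with mean $e^{-n}$. Put

$$\hat\theta_n=1+\frac{Z}{2\sqrt n},\qquad \hat\sigma_n^2=\frac14+2n^2B_n.$$

Choose a smooth $R$ equal to $-(x-1)^2$ for $x\le2$ and to $-e^{x^2}$ for $x\ge3$. The conditions of [1, 2] hold with $C=0$ and $\sigma^2=1/4$, so $k^*=1$. We have $\tilde\theta_n\le2$ when $B_n=0$, and $\tilde\theta_n\ge n$ when $B_n=1$. For $n\ge3$, therefore,

$$\mathbb E[R(\tilde\theta_n)]\le-e^{n^2-n},\qquad \mathbb E[R(\hat\theta_n)]=-\frac1{4n},$$

and $\mathbb E[D_n]\to-\infty$.

Finally, our proof uses Assumption 3 only to obtain $\mathbb E[D_n\mathbf 1_{G_n^c}]\to0$. Without it, the proof still shows that $\mathbb E_G[D_n]$ has the limit in (2) or (3). So whenever the expected rewards are finite, the original conclusions hold if and only if this tail term tends to zero.
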